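\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\RVaR}{\mathrm{RVaR}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Time-Consistent Mean-Risk Equilibria beyond Stable Markets:\\ Existence for Sublinear Risk Measures and a Criterion for Value at Risk}
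\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-consistent mean-risk allocation with positions in a compact convex set and returns driven by an integrable L\'evy process. For law-invariant sublinear risk measures that are Lipschitz on $L^1$, such as Average Value at Risk, we prove that the discrete-time equilibria converge strongly along subsequences. Every limit is deterministic and satisfies the continuous-time equilibrium condition at almost every date. The risk measure need not be differentiable. Our non-degeneracy and small-risk assumptions admit jump-diffusions and the one-dimensional variance gamma, NIG and CGMY models.

For Value at Risk we consider non-degenerate symmetric markets that satisfy the Hartman--Wintner condition and have either one asset or finite variance. In such a market, all problems with a power penalty on relative Value at Risk have a deterministic equilibrium if and only if the intensity of jump losses above a fixed amount is a convex function of the portfolio. Symmetric stable and NIG returns pass this test. The symmetric Merton and Kou models fail it.
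\end{abstract}

\section{Introduction}

We consider an investor who at each time $t$ evaluates a strategy $u$ by
\begin{equation}\label{eq:J}
J(t,u)=\E_t\big[\T(X^u_T-X^u_te^{r(T-t)})\big]-\lambda_tF\big(\rho_t(X^u_T-X^u_te^{r(T-t)})\big).
\end{equation}
Here $X^u$ is the wealth in a market driven by a L\'evy process, $\T$ is a concave target function, $F$ is a non-decreasing convex penalty, $\lambda_t>0$ is the risk aversion, and $\rho_t$ applies a law-invariant, positively homogeneous risk measure to the conditional law of the gain. The criterion is time-inconsistent. Following Strotz \cite{St}, we look for an equilibrium among the investor's successive selves. On a time grid it is found by backward induction. We ask whether an equilibrium exists in continuous time, and whether backward induction converges to one.

Problem \eqref{eq:J} is due to Fie{\ss}inger and Stadje \cite{FS}, who treat $\alpha$-stable markets. They show that the discrete-time equilibria are deterministic and converge weakly along a subsequence. They identify the limit as an equilibrium when $\T$ is linear, $\rho$ is shift-invariant and $F$ is a power, under further conditions. In their markets every deterministic strategy produces a gain in one location-scale family, so $\rho$ enters only through a single number. With jump-diffusion or tempered stable returns this reduction is lost, and the state of the problem is the whole law of the remaining gain.

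We prove two theorems for such markets. Both assume a compact convex set of positions, a target function with two bounded derivatives, and the non-degeneracy Assumptions \ref{ass:market} and \ref{ass:strict}.

Theorem \ref{thm:convex} concerns law-invariant sublinear risk measures that are Lipschitz on $L^1$. Every sequence of discrete-time equilibria with vanishing mesh has a strongly convergent subsequence, and the limit satisfies the equilibrium condition at almost every date. For Average Value at Risk (AVaR) and the other spectral measures in this class, it does so at every date. If the zero position is allowed, we need one of three conditions on small risks. With a linear or power penalty, one of them holds in each model named in the abstract.

Theorem \ref{thm:var} concerns Value at Risk (VaR) in symmetric markets. Let $\nu$ be the L\'evy measure and
\begin{equation}\label{eq:N}
N(x)=\nu\{z:x\cdot z<-1\}
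\end{equation}
the rate at which the portfolio $x$ loses more than one unit in a single jump. Suppose that the Hartman--Wintner condition holds and that there is one asset or the variance is finite. Then all problems with a power penalty on relative VaR have a deterministic equilibrium \emph{if and only if $N$ is convex}. For symmetric $\alpha$-stable returns with $\alpha>1$ the function $N$ is convex, which explains why VaR causes no difficulty in these markets. In contrast, adding symmetric jumps of $\pm10\%$ to the Black--Scholes model, at any positive rate, yields mean-VaR problems without a deterministic equilibrium. These counterexamples use a time-dependent risk aversion and positions bounded away from zero.

The existence proofs treat backward induction as a minimizing movement in the sense of De Giorgi, see \cite{AGS}, on a cone of infinitely divisible laws. We pass to the limit in the value gained per step, which avoids first-order conditions and allows kinks in $\rho$. A concentration inequality shows that the marginal risk of a position is continuous, even when the gain has no density. Strict convexity of the marginal risk then rules out oscillations. A separate growth estimate handles the singular state in which no later self trades. For VaR, convexity of the marginal risk is governed by $N$. When it fails, we construct a sliding regime in the sense of Filippov \cite{Fi}, which no deterministic strategy can follow.

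The equilibrium notion goes back to Ekeland and Lazrak \cite{EL}; see also Basak and Chabakauri \cite{BC} and Bj\"ork et al.\ \cite{BKM}. Czichowsky \cite{Cz} justified the passage from discrete to continuous time for mean-variance, and Huang and Zhou \cite{HZ} did so for finite Markov chains, with rates in Dong et al.\ \cite{DWZ}. Desmettre \cite{De} proves convergence for controlled diffusions near a smooth equilibrium that is assumed to exist. Relaxed controls are used by Nguwi and Privault \cite{NP}, Bayraktar et al.\ \cite{BHWZ} and Wang et al.\ \cite{WYZZ}, for Markov chains or for diffusions with uncontrolled volatility. In Brownian markets, Hu et al.\ \cite{HJZ} treat rank-dependent utility, Liang et al.\ \cite{LXY} differentiable law-dependent preferences, and He et al.\ \cite{HJK} quantile maximization among affine strategies. Discrete-time mean-AVaR equilibria are studied by Cui et al.\ \cite{Cui} and Forsyth \cite{Fo}. The condition on $N$ is related to static results on diversification, see Proschan \cite{Pr}, Ibragimov \cite{Ib} and, for infinitely divisible laws, Liu and Mao \cite{LM}. We know of no earlier existence theorem for \eqref{eq:J} with quantile-based risk measures and non-stable jumps.

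Section \ref{sec:levy} collects facts on L\'evy processes, and Section \ref{sec:model} sets up the model. Sections \ref{sec:disc} and \ref{sec:cont} treat discrete and continuous time. Section \ref{sec:ex} discusses special cases. Technical proofs are in Appendix \ref{app}.

\section{Basics about L\'evy processes}\label{sec:levy}

Let $L$ be a $d$-dimensional L\'evy process with $\E|L_1|<\infty$ and $\E L_1=0$. Then $\E e^{ix\cdot L_t}=e^{-t\psi(x)}$, where
\[
\psi(x)=\tfrac12x^\intercal\Sigma x+\int(1-e^{ix\cdot z}+ix\cdot z)\,\nu(\dd z),\qquad \int(|z|^2\wedge|z|)\,\nu(\dd z)<\infty .
\]
We measure the activity of $x\cdot L$ by
\[
\Gamma(x)=x^\intercal\Sigma x+\int\big((x\cdot z)^2\wedge1\big)\,\nu(\dd z),\qquad \bar\Gamma(R)=\max_{|x|=R}\Gamma(x).
\]
Note that $\Gamma(x)\le\Gamma(lx)\le l^2\Gamma(x)$ for $l\ge1$. The letters $c,C$ denote positive constants that may change from line to line. The following assumption is in force throughout.

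\begin{assumption}\label{ass:market}
For every $x\ne0$, the distribution function of $x\cdot L_1$ is continuous and strictly increasing. Moreover, $\Gamma(x)\ge c\,\bar\Gamma(|x|)$ for $|x|\ge1$.
\end{assumption}

The second part is automatic if $d=1$, and both parts hold if $\Sigma$ is positive definite. Since $\Gamma(Rx)/R^2\to x^\intercal\Sigma x$ as $R\to\infty$, the assumption forces $\Sigma$ to be zero or positive definite. The process $x\cdot L$ has finite variation if and only if $\int_1^\infty\Gamma(Rx)R^{-2}\dd R<\infty$, so this holds either for all $x\neq0$ or for none. We will sometimes use the lower scaling condition
\begin{equation}\label{eq:scaling}
\bar\Gamma(lR)\ge c\,l^\alpha\,\bar\Gamma(R)\qquad\text{for all }l,R\ge1,
\end{equation}
where $\alpha\in[0,2]$. It always holds with $\alpha=0$.

Let $Y$ be a real infinitely divisible variable with Gaussian variance $s^2$ and L\'evy measure $\Pi$. We use three classical facts.
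\begin{enumerate}[(F1)]
\item $Y$ has no atoms if and only if $s>0$ or $\Pi$ is infinite. In that case its support is $\R$, except when $s=0$, $\int(|y|\wedge1)\Pi(\dd y)<\infty$ and $\Pi$ is carried by one half-axis. In the exceptional case the support is a half-line. See \cite[Theorems 27.4 and 24.10]{Sa}.
\item With an absolute constant $C$ and for all $e>0$,
\[
\sup_y\PP(y\le Y\le y+e)\le C\Big(\frac{s^2}{e^2}+\int\Big(\frac{y^2}{e^2}\wedge1\Big)\Pi(\dd y)\Big)^{-1/2}.
\]
See \cite[Chapter III]{Pe}.
\item If $Y$ is symmetric and $\Pi$ has a non-increasing density on $(0,\infty)$, then $Y$ is unimodal. This is Medgyessy's theorem, see \cite[Section 54]{Sa}.
\end{enumerate}

\section{Model setup and basic definitions}\label{sec:model}

\subsection{Model setup}

Let $r$ be the interest rate. Let $\mu_t\in\R^d$ and the invertible matrix $\sigma_t$ be deterministic and continuous on $[0,T]$. The amounts $u_t$ held in the risky assets lie in a non-empty compact convex set $\V\subset\R^d$, and
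\[
\dd X^u_t=rX^u_t\,\dd t+u_t\cdot\big((\mu_t-r\mathbf 1)\,\dd t+\sigma_t\,\dd L_t\big).
\]
Put $b_s=e^{r(T-s)}(\mu_s-r\mathbf 1)$. For $a=(s,v)\in\mathbb A:=[0,T]\times\V$, put
\[
m_a=v\cdot b_s,\qquad x_a=e^{r(T-s)}\sigma_s^\intercal v .
\]
Then $c|v|\le|x_a|\le C|v|$, and the gain in \eqref{eq:J} equals $\int_t^Tm_{(s,u_s)}\dd s+\int_t^Tx_{(s,u_s)}\cdot\dd L_s$. A \emph{deterministic strategy} is a Borel map $u:[0,T]\to\V$. Its gain after $t$ is independent of the past. Hence $J(t,u)$ is obtained by applying
\[
\Phi_t(Y)=\E\T(Y)-\lambda_tF(\rho(Y))
\]
to this gain. Throughout, $\lambda$ is continuous and positive, $F\in C^1(\R)$ is convex and non-decreasing, and $\T\in C^2(\R)$ is concave and non-decreasing with $\T'$ and $\T''$ bounded.

\subsection{Risk measures}

All our risk measures are law-invariant and positively homogeneous. They satisfy $\rho(Y+y)=\rho(Y)-\iota y$ for $y\in\R$, where $\iota=1$ (cash-invariance) or $\iota=0$ (shift-invariance). Let $q_Y$ denote the quantile function of $Y$.

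\begin{definition}\label{def:sub}
Such a risk measure is called $L^1$-sublinear if it is subadditive, finite and Lipschitz on $L^1$, and is not the functional $Y\mapsto-\iota\E Y$.
\end{definition}

The building blocks of this class are
\begin{equation}\label{eq:D}
D_p(Y)=\int_0^p(\E Y-q_Y(l))\,\dd l=\inf_{y\in\R}\big\{\E(y-Y)^+-p(y-\E Y)\big\},\qquad p\in[0,1].
\end{equation}
The second expression is the formula of Rockafellar and Uryasev \cite{RU}. For $0<p<1$ the infimum is attained at $q_Y(p)$. We call an $L^1$-sublinear $\rho$ \emph{spectral} if $\rho=-\iota\E+\int D_p\,\zeta(\dd p)$ for one finite measure $\zeta$. An example is $\mathrm{AVaR}_p=-\E+D_p/p$. Other $L^1$-sublinear examples are the mean absolute deviation, coherent expectiles, and maxima of finitely many spectral measures with the same $\iota$.

We also consider $\VaR_p(Y)=-q_Y(p)$ and the relative version $\RVaR_p(Y)=\E Y-q_Y(p)$, always with $0<p<\frac12$. Each of our risk measures satisfies $|\rho(Y)|\le C\,\E|Y|$. The next assumption prevents the investor from being locally risk-neutral.

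\begin{assumption}\label{ass:strict}
$\T$ is strictly concave, or $F'>0$ on $\R$, or $\iota=0$ and $F'>0$ on $(0,\infty)$.
\end{assumption}

\subsection{The state space}

Let $\Theta$ be the cone of finite positive measures on $\mathbb A$, with the weak topology. For $\theta\in\Theta$, let $Y_\theta$ be infinitely divisible with
\[
\E e^{i\xi Y_\theta}=\exp\int\big(i\xi m_a-\psi(\xi x_a)\big)\,\theta(\dd a).
\]
We write $\rho(\theta)$ and $\Phi_t(\theta)$ for $\rho(Y_\theta)$ and $\Phi_t(Y_\theta)$. The distribution and quantile functions of $Y_\theta$ are $G_\theta$ and $q_\theta$. Its density, if there is one, is $g_\theta$. Put $\norm{\theta}_\alpha=(\int|x_a|^\alpha\theta(\dd a))^{1/\alpha}$ for $\alpha>0$. The set $\Theta_+$ of measures that charge $\{v\ne0\}$ is open and convex, and $Y_\theta=0$ outside it.

For a deterministic strategy $u$, let $\theta^u_{s,t}$ be the image of Lebesgue measure on $[s,t]$ under $l\mapsto(l,u_l)$. A position $v$ is identified with the constant strategy. Then $J(t,u)=\Phi_t(\theta^u_{t,T})$.

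We call a function $\Psi$ on $\Theta_+$ (or on $\Theta$) \emph{of class $C^1$} if there is a jointly continuous function $\partial\Psi(\theta,a)$ such that
\begin{equation}\label{eq:C1}
\Psi(\theta')-\Psi(\theta)=\int_0^1\!\!\int_{\mathbb A}\partial\Psi\big(\theta+l(\theta'-\theta),a\big)\,(\theta'-\theta)(\dd a)\,\dd l .
\end{equation}
This is the linear functional derivative of \cite{CD}, applied to $\theta$ instead of the law of $Y_\theta$. Such a $\Psi$ is continuous, and the chain rule holds.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item For $\theta\in\Theta_+$, the function $G_\theta$ is continuous and strictly increasing. The maps $G_\theta(y)$ on $\Theta_+\times[-\infty,\infty]$ and $q_\theta(p)\in[-\infty,\infty]$ on $\Theta_+\times[0,1]$ are jointly continuous.
\item If $\theta$ has mass at most $T$, then $\E|Y_\theta|+|\rho(\theta)|\le C\norm{\theta}_2$.
\item If $f\in C^2$ with $f'$ and $f''$ bounded, then $\E f(Y_\theta)$ is of class $C^1$ on $\Theta$. Its derivative is $\E\A_af(Y_\theta)$, where
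\[
\A_af(y)=m_af'(y)+\tfrac12x_a^\intercal\Sigma x_af''(y)+\int\big(f(y+x_a\cdot z)-f(y)-x_a\cdot z\,f'(y)\big)\nu(\dd z).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}.

\section{Analysis in discrete time}\label{sec:disc}

\subsection{Definition of the model}

Let $\Delta=T/n$ and $t_j=j\Delta$.

\begin{definition}
A deterministic strategy $u^n$ that equals $u^n_j$ on $[t_j,t_{j+1})$ is a discrete-time equilibrium if
\begin{equation}\label{eq:BI}
u^n_j\in\argmax_{v\in\V}\ \Phi_{t_j}\big(\theta^n_{t_{j+1}}+\theta^v_{t_j,t_{j+1}}\big),\qquad j=n-1,\dots,0,
\end{equation}
where $\theta^n_t:=\theta^{u^n}_{t,T}$.
\end{definition}

The gain in \eqref{eq:BI} is $L^1$-continuous in $v$, and its quantiles are unique by Lemma \ref{lem:basic}(a). So the objective is continuous, and discrete-time equilibria exist. Since $L$ has independent increments, no self can do better by conditioning on the past. As in \cite{FS}, there are no other subgame perfect equilibria if the maximizers are unique. We allow any selection of maximizers.

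\subsection{The marginal risk of a position}

\begin{definition}
We call $\rho$ regular if $\rho=\max_{\zeta\in\Z}\rho_\zeta$ on $\Theta_+$, where $\Z$ is a compact metric space, each $\rho_\zeta$ is of class $C^1$, and $\rho_\zeta(\theta)$ and $\partial\rho_\zeta(\theta,a)$ are jointly continuous in all their variables. We denote the set of maximizers by $\Z(\theta)$.
\end{definition}

For a regular $\rho$ we consider two further properties.
\begin{enumerate}[(P1)]
\item For $\theta\in\Theta_+$ we have $\rho(\theta)>-\iota\E Y_\theta$, and $\partial\rho_\zeta(\theta,a)\ge-\iota m_a$ for all $\zeta$ and $a$. If $\zeta\in\Z(\theta)$, then $\partial\rho_\zeta(\theta,(s,v))$ is strictly convex in $v$.
\item There is $\alpha\in(0,2]$ such that $\partial\rho_\zeta(\theta,(s,v))\le C|v|\,(1+|v|/\norm\theta_\alpha)$ for all $\zeta$, $(s,v)$ and all $\theta\in\Theta_+$ of mass at most $T$.
\end{enumerate}

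\begin{proposition}\label{prop:sub}
Every $L^1$-sublinear $\rho$ is regular and satisfies (P1). One can take for $\Z$ a weakly compact set of finite measures on $[0,1]$, a single point if $\rho$ is spectral, with
\[
\rho_\zeta=-\iota\E+\int D_p\,\zeta(\dd p),\qquad \partial\rho_\zeta(\theta,a)=-\iota m_a+\int K(\theta,x_a,q_\theta(p))\,\zeta(\dd p).
\]
Here
\begin{equation}\label{eq:K}
K(\theta,x,y)=\tfrac12x^\intercal\Sigma x\,g_\theta(y)+\int\!\!\int_0^{x\cdot z}\big(G_\theta(y)-G_\theta(y-l)\big)\,\dd l\,\nu(\dd z),
\end{equation}
the first term is absent if $\Sigma=0$, and $K(\theta,x,\pm\infty)=0$. If \eqref{eq:scaling} holds with $\alpha>0$, then (P2) holds.
\end{proposition}

For VaR we take $L$ symmetric, so that $\psi\ge0$, and we use the Hartman--Wintner condition
\begin{equation}\label{eq:HW}
\psi(x)/\log|x|\to\infty\qquad\text{as }|x|\to\infty .
\end{equation}
In all arguments about VaR, $G_\theta$ and $g_\theta$ refer to the \emph{centered} variable $Y_\theta-\E Y_\theta$. We denote its characteristic function by $\varphi_\theta$ and its $p$-quantile by $q_\theta$. Thus $\RVaR_p(\theta)=-q_\theta>0$ on $\Theta_+$.

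\begin{proposition}\label{prop:var}
Let $L$ be symmetric, and let $\rho$ be $\VaR_p$ or $\RVaR_p$.
\begin{enumerate}[(a)]
\item Under \eqref{eq:HW}, $g_\theta$ is smooth and positive for $\theta\in\Theta_+$, and $\rho$ is of class $C^1$ on $\Theta_+$. We have $\partial\rho(\theta,a)=-\iota m_a+k(\theta,x_a)$, where $k(\theta,x)=B(\theta,x,q_\theta)/g_\theta(q_\theta)$ and
\begin{equation}\label{eq:B}
B(\theta,x,y)=\tfrac12x^\intercal\Sigma x\,g_\theta'(y)+\tfrac12\int\big(G_\theta(y+x\cdot z)+G_\theta(y-x\cdot z)-2G_\theta(y)\big)\nu(\dd z).
\end{equation}
\item If $N$ is convex, then \eqref{eq:HW}, (P1) and (P2) hold, with $\Z$ a single point and $\alpha=1$.
\end{enumerate}
\end{proposition}

We prove both propositions in Appendix \ref{app}.

\subsection{A lower bound for the equilibrium position}

The next lemma says that a self who has a profitable trade takes a position of comparable size.

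\begin{lemma}\label{lem:step}
Let $\rho$ be regular and satisfy (P1). There is $C$, independent of $n$ and $j$, such that for all $v\in\V$
\[
\Phi_{t_j}\big(\theta^n_{t_{j+1}}+\theta^v_{t_j,t_{j+1}}\big)-\Phi_{t_j}\big(\theta^n_{t_{j+1}}\big)\le C\,|u^n_j|\,\Delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:BI} we may take $v=u^n_j$. Write $\theta=\theta^n_{t_{j+1}}$ and $\theta'=\theta^v_{t_j,t_{j+1}}$. Concavity gives $\A_a\T\le m_a\T'\le C|v|$, which bounds the change in the expected target.

We also have $\rho(\theta+\theta')\ge\rho(\theta)-C|v|\Delta$. For $\theta\in\Theta_+$, this follows from the lower bound on $\partial\rho_\zeta$ with $\zeta\in\Z(\theta)$. Otherwise $Y_\theta=0$, and it follows from the first inequality in (P1). Finally, $F$ is non-decreasing and locally Lipschitz, and $\rho(\theta)$ is bounded by Lemma \ref{lem:basic}(b).
\end{proof}

\section{Analysis in continuous time}\label{sec:cont}

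\subsection{Nash equilibria and main results}

\begin{definition}
A deterministic strategy $\hat u$ is an equilibrium if, for almost every $t\in[0,T)$,
\begin{equation}\label{eq:NE}
\limsup_{h\downarrow0}\frac{\Phi_t\big(\theta^v_{t,t+h}+\theta^{\hat u}_{t+h,T}\big)-\Phi_t\big(\theta^{\hat u}_{t,T}\big)}{h}\le0\qquad\text{for all }v\in\V .
\end{equation}
\end{definition}

Condition \eqref{eq:NE} is the spike condition of \cite{EL,FS}. We allow a null set of dates because strategies are only measurable. For penalties that are flat at the origin we use the condition
\begin{equation}\label{eq:flat}
F'(y)\le Cy^\gamma\quad\text{for }0\le y\le1,\qquad\text{with some }\gamma\in(0,1].
\end{equation}
It holds for the power penalties $F(y)=\max\{0,y\}^\beta$ with $\beta>1$.

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{ass:market} and \ref{ass:strict} hold, and let $\rho$ be $L^1$-sublinear. If $0\in\V$, suppose in addition that
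\begin{enumerate}[(a)]
\item $L$ has finite variation, or
\item $F'(0)>0$, or
\item \eqref{eq:flat} holds, and \eqref{eq:scaling} holds with some $\alpha>0$.
\end{enumerate}
Then every sequence of discrete-time equilibria with $\Delta\to0$ has a subsequence that converges in $L^1([0,T])$, and every such limit $\hat u$ is an equilibrium.

If $\rho$ is spectral, there are $t_*\in[0,T]$ and a version of $\hat u$ that is continuous on $[0,t_*)$, vanishes on $[t_*,T)$ and satisfies \eqref{eq:NE} at every $t\in[0,T)$.
\end{theorem}

\begin{theorem}\label{thm:var}
Let $L$ be symmetric and satisfy Assumption \ref{ass:market}, and let $N$ be given by \eqref{eq:N}.
\begin{enumerate}[(i)]
\item Suppose that $N$ is convex. Let $\rho$ be $\VaR_p$ or $\RVaR_p$ with $0<p<\frac12$, let Assumption \ref{ass:strict} hold, and assume \eqref{eq:flat} if $0\in\V$. Then all conclusions of Theorem \ref{thm:convex} hold, including those for spectral measures.
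\item Suppose that $N$ is not convex, that \eqref{eq:HW} holds, and that $d=1$ or $\E|L_1|^2<\infty$. Let $r=0$, $\sigma=I$, $\T(y)=y$ and $\rho=\RVaR_p$. There are arbitrarily small levels $p$ for which one can choose a power penalty $F$, a horizon $T$, a constant drift, a segment $\V\not\ni0$ and a smooth positive $\lambda$ such that no deterministic equilibrium exists. For these data, no sequence of discrete-time equilibria with $\Delta\to0$ converges in $L^1$.

If $d=1$, the penalty can be any prescribed $F$ that is $C^2$ with $F'>0$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

Power penalties on $\RVaR_p$ satisfy Assumption \ref{ass:strict} and \eqref{eq:flat}. So the two parts together give the equivalence stated in the introduction.

We prepare the existence proofs with two propositions. Let $u^n$ be discrete-time equilibria with $\Delta\to0$. After passing to a subsequence, $\theta^n_0$ converges weakly to a measure $\dd s\,\pi_s(\dd v)$, where each $\pi_s$ is a probability measure on $\V$. Let $\theta_t$ be its restriction to $[t,T]\times\V$. Since all time marginals are Lebesgue measure, $\theta^n_{s_n}\to\theta_t$ whenever $s_n\to t$. Put
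\[
t_*=\min\{t\in[0,T]:\theta_t\notin\Theta_+\}.
\]
We treat the periods before and after $t_*$ separately.

\subsection{The limit while later selves trade}

For a regular $\rho$, put $\Phi_{t,\zeta}(\theta)=\E\T(Y_\theta)-\lambda_tF(\rho_\zeta(\theta))$. Then
\begin{equation}\label{eq:env}
\Phi_t(\theta)\le\Phi_{t,\zeta}(\theta),\qquad\text{with equality if }\zeta\in\Z(\theta).
\end{equation}
For $t<t_*$ define
\[
H_{t,\zeta}(v)=\partial\Phi_{t,\zeta}(\theta_t,(t,v)),\qquad H^*_t=\max_{v\in\V}\ \min_{\zeta\in\Z(\theta_t)}H_{t,\zeta}(v).
\]

\begin{proposition}\label{prop:limit}
Let $\rho$ be regular.
\begin{enumerate}[(a)]
\item For almost every $t<t_*$, we have $\int H_{t,\zeta}\,\dd\pi_t\ge H^*_t$ for all $\zeta\in\Z(\theta_t)$.
\item If $\pi_t=\delta_{\hat u_t}$ for almost every $t\in[0,T]$, then $\hat u$ satisfies \eqref{eq:NE} for almost every $t<t_*$.
\item Under (P1) and Assumption \ref{ass:strict}, $\pi_t$ is a Dirac measure for almost every $t\in[0,T]$.
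\end{enumerate}
\end{proposition}

\begin{proof}
Almost every $t\in(0,t_*)$ is a Lebesgue point of $s\mapsto\int f\,\dd\pi_s$ for all $f\in C(\V)$, because $C(\V)$ is separable. Fix such a $t$.

(a) Let $v^*$ attain $H^*_t$, and let $\varepsilon>0$. The correspondence $\Z(\cdot)$ has a closed graph and $\Z$ is compact. By joint continuity, there are $h_0>0$ and a convex neighborhood $\mathcal O\subset\Theta_+$ of $\theta_t$ such that
\begin{equation}\label{eq:nbhd}
\partial\Phi_{s',\zeta}(\theta,(s,v^*))\ge H^*_t-\varepsilon
\end{equation}
whenever $\theta,\theta'\in\mathcal O$, $\zeta\in\Z(\theta')$ and $s,s'\in[t-h_0,t]$. We may also assume that $\rho_\zeta$ and $\partial\rho_\zeta$ are uniformly bounded on $\mathcal O$.

Let $h$ be small and then $n$ large, and let $[t_j,t_{j+1}]\subset[t-h,t]$. The measures $\theta^n_{t_j}$, $\theta^n_{t_{j+1}}$ and $\theta':=\theta^n_{t_{j+1}}+\theta^{v^*}_{t_j,t_{j+1}}$ differ from $\theta^n_t$ by mass at most $h$, so they lie in $\mathcal O$. Choose $\zeta\in\Z(\theta')$. By \eqref{eq:BI}, \eqref{eq:env} and \eqref{eq:nbhd},
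\[
\Phi_{t_j}(\theta^n_{t_j})-\Phi_{t_j}(\theta^n_{t_{j+1}})\ge\Phi_{t_j,\zeta}(\theta')-\Phi_{t_j,\zeta}(\theta^n_{t_{j+1}})\ge(H^*_t-\varepsilon)\Delta .
\]
Replacing $\Phi_{t_j}$ by $\Phi_t$ changes the left side by at most $C|\lambda_{t_j}-\lambda_t|\Delta$, which is below $\varepsilon\Delta$ for small $h$. Summing over $j$ and letting $n\to\infty$ gives
\[
\Phi_t(\theta_{t-h})-\Phi_t(\theta_t)\ge(H^*_t-2\varepsilon)h .
\]
On the other hand, for every $\zeta\in\Z(\theta_t)$, \eqref{eq:env} and the choice of $t$ give
\[
\Phi_t(\theta_{t-h})-\Phi_t(\theta_t)\le\Phi_{t,\zeta}(\theta_{t-h})-\Phi_{t,\zeta}(\theta_t)=h\int H_{t,\zeta}\,\dd\pi_t+o(h).
\]
Let $h\downarrow0$ and then $\varepsilon\downarrow0$.

(b) We may assume $\pi_t=\delta_{\hat u_t}$. Given $v\in\V$, choose $\zeta\in\Z(\theta_t)$ with $H_{t,\zeta}(v)\le H^*_t$. By (a), $H^*_t\le H_{t,\zeta}(\hat u_t)$. By \eqref{eq:env}, the numerator in \eqref{eq:NE} is at most
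\begin{equation}\label{eq:spike}
\Phi_{t,\zeta}(\theta^v_{t,t+h}+\theta_{t+h})-\Phi_{t,\zeta}(\theta_t)=h\big(H_{t,\zeta}(v)-H_{t,\zeta}(\hat u_t)\big)+o(h).
\end{equation}
This proves \eqref{eq:NE}.

(c) For $\zeta\in\Z(\theta_t)$ we have
\[
H_{t,\zeta}(v)=\E\A_{(t,v)}\T(Y_{\theta_t})-\lambda_tF'(\rho(\theta_t))\,\partial\rho_\zeta(\theta_t,(t,v)).
\]
Both summands are concave in $v$. If $\T$ is strictly concave, so is the first summand, because $Y_{\theta_t}$ has full support and $\Gamma(x)>0$ for $x\ne0$. In the other cases of Assumption \ref{ass:strict}, $F'(\rho(\theta_t))>0$ and the second summand is strictly concave by (P1).

Let $\bar v$ be the barycenter of $\pi_t$, and choose $\zeta\in\Z(\theta_t)$ with $H_{t,\zeta}(\bar v)\le H^*_t$. By (a), $H_{t,\zeta}(\bar v)\le\int H_{t,\zeta}\,\dd\pi_t$. Strict concavity forces $\pi_t=\delta_{\bar v}$. For almost every $t>t_*$, we have $\pi_t=\delta_0$ by the definition of $t_*$.
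\end{proof}

\subsection{The limit when no later self trades}

After $t_*$ the gain vanishes in the limit, and the marginal risk need not be finite there. We must exclude that backward induction stays close to zero although trading is profitable.

\begin{proposition}\label{prop:idle}
Assume the hypotheses of Theorem \ref{thm:convex} or of Theorem \ref{thm:var}(i). For all $t\in[t_*,T)$ and $v\in\V$,
\[
\limsup_{h\downarrow0}h^{-1}\big(\Phi_t(\theta^v_{t,t+h})-\Phi_t(0)\big)\le0 .
\]
\end{proposition}

\begin{proof}
If $t_*<T$, then $0\in\V$ and $\norm{\theta^n_{t_*}}_\alpha\to0$ for every $\alpha>0$. Fix $t\in[t_*,T)$ and $v\ne0$. Concavity of $\T$ and convexity of $F$ give
\begin{equation}\label{eq:tangent}
\Phi_t(Y)-\Phi_t(0)\le\T'(0)\E Y-\lambda_tF'(0)\rho(Y).
\end{equation}
We will test the selves near $t$ with positions $\varepsilon v\in\V$, where $0<\varepsilon\le1$. For a grid interval in $[t,T]$, write $\theta=\theta^n_{t_{j+1}}$ and $\theta'=\theta^{\varepsilon v}_{t_j,t_{j+1}}$. The diffusion and jump terms of $\A_{(s,\varepsilon v)}\T$ are bounded by $C\varepsilon^2+C\int(\varepsilon^2|z|^2\wedge\varepsilon|z|)\nu(\dd z)=o(\varepsilon)$. So Lemma \ref{lem:basic} gives
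\begin{equation}\label{eq:target}
\E\T(Y_{\theta+\theta'})-\E\T(Y_\theta)=\varepsilon\Delta\big(\T'(0)\,v\cdot b_{t_j}+o(1)\big)
\end{equation}
as $\varepsilon\to0$ and $n\to\infty$, uniformly in $j$. Convexity of $F$ gives
\begin{equation}\label{eq:pen}
F(\rho(\theta+\theta'))-F(\rho(\theta))\le F'(\rho(\theta+\theta'))\,\big(\rho(\theta+\theta')-\rho(\theta)\big).
\end{equation}
By Propositions \ref{prop:sub} and \ref{prop:var}, one of the following three cases applies.

\smallskip
\noindent\underline{Case 1: $\rho$ is $L^1$-sublinear and $L$ has finite variation.}
The function $f(h)=\rho(hm_{(t,v)}+x_{(t,v)}\cdot L_h)$ is subadditive, and $|f(h)|\le Ch$. Thus $f(h_1)\le\lfloor h_1/h\rfloor f(h)+Ch$ for all $h_1>0$. It follows that $f(h)/h$ converges to its finite supremum $\varrho$ as $h\downarrow0$. We have $\E|\int w_s\cdot\dd L_s|\le C\int|w_s|\dd s$ for deterministic $w$, and $\rho$ is Lipschitz. Hence $\rho(\theta^v_{s,s+h})/h\to\varrho$ as $(s,h)\to(t,0)$. Put
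\[
c_0=\T'(0)\,v\cdot b_t-\lambda_tF'(0)\varrho .
\]
If $c_0\le0$, the claim follows from \eqref{eq:tangent}.

Suppose that $c_0>0$. By sublinearity, the right side of \eqref{eq:pen} is at most $F'(\rho(\theta+\theta'))\,\varepsilon\rho(\theta^v_{t_j,t_{j+1}})$, and $\rho(\theta+\theta')\to0$ uniformly in $j$. Fix a small $\varepsilon$ and a short interval $I=[t,t+h_0]$. By \eqref{eq:target}, for large $n$ the position $\varepsilon v$ gains at least $c_0\varepsilon\Delta/2$ on every grid interval in $I$. Lemma \ref{lem:step} gives $|u^n_j|\ge c\varepsilon$ on these intervals. This contradicts $\norm{\theta^n_{t_*}}_1\to0$.

\smallskip
\noindent\underline{Case 2: $\rho$ is $L^1$-sublinear, $L$ has infinite variation and $F'(0)>0$.}
Let $Z_h$ be the centered gain of $\theta^v_{t,t+h}$. We have $\E|Z_h|=\frac2\pi\int_0^\infty(1-\E\cos\xi Z_h)\xi^{-2}\dd\xi$ and $\E\cos\xi Z_h\le|\E e^{i\xi Z_h}|$. Fatou's lemma yields
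\begin{equation}\label{eq:fatou}
\liminf_{h\downarrow0}\frac{\E|Z_h|}{h}\ge\frac2\pi\int_0^\infty\operatorname{Re}\psi(\xi x_{(t,v)})\,\xi^{-2}\,\dd\xi=\infty .
\end{equation}
By \eqref{eq:coercive} in the appendix, the right side of \eqref{eq:tangent} is at most $Ch-c\,\E|Z_h|$. The claim follows.

\smallskip
\noindent\underline{Case 3: \eqref{eq:flat} and (P2) hold.}
Now $F'=0$ on $(-\infty,0]$. By \eqref{eq:tangent}, it suffices to exclude $\T'(0)\,v\cdot b_t>0$. Suppose then that $\T'(0)\,v\cdot b_s\ge c_0>0$ on an interval $I=[t,t+h_0]$, and consider the grid intervals in $I$. Put $a_j=\norm{\theta^n_{t_j}}_\alpha^\alpha$. These numbers tend to zero uniformly in $j$. By Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:small}
|\rho(\theta+\theta')|\le C\big(a_{j+1}^{1/2}+\varepsilon\big).
\end{equation}
We make two choices of $\varepsilon\to0$ for which the left side of \eqref{eq:pen} is at most $o(\varepsilon\Delta)$, uniformly in $j$. For each of them, \eqref{eq:target} and Lemma \ref{lem:step} give $|u^n_j|\ge c\varepsilon$ for large $n$, and therefore
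\begin{equation}\label{eq:growth}
a_j\ge a_{j+1}+c\,\varepsilon^\alpha\Delta .
\end{equation}

First, if $a_{j+1}\le\Delta^{4/\gamma}$, take $\varepsilon=\Delta^{2/\gamma}$. Since $F\ge F(0)$, \eqref{eq:flat} and \eqref{eq:small} bound the left side of \eqref{eq:pen} by $C\varepsilon^{1+\gamma}=C\varepsilon\Delta^2$. So \eqref{eq:growth} applies. Whatever the size of $a_{j+1}$, we conclude that
\begin{equation}\label{eq:seed}
a_j\ge c\,\Delta^{1+4/\gamma}.
\end{equation}

Second, if $a_{j+1}>0$, put $\kappa=\alpha\gamma/8\le\frac14$ and take $\varepsilon=a_{j+1}^{(1-\kappa)/\alpha}\le a_{j+1}^{3/8}$. Property (P2), used with $\zeta\in\Z(\theta+\theta')$, gives $\rho(\theta+\theta')-\rho(\theta)\le C\varepsilon\Delta\,a_{j+1}^{-\gamma/8}$. By \eqref{eq:flat} and \eqref{eq:small}, $F'(\rho(\theta+\theta'))\le Ca_{j+1}^{3\gamma/8}$. So \eqref{eq:pen} is at most $C\varepsilon\Delta\,a_{j+1}^{\gamma/4}$, and \eqref{eq:growth} becomes
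\[
a_j\ge a_{j+1}\big(1+c\,\Delta\,a_{j+1}^{-\kappa}\big).
\]

Now go backward through $I$. While $a_{j+1}^\kappa\le\Delta$, each step multiplies $a_{j+1}$ by at least $1+c$. By \eqref{eq:seed}, there are at most $C\log(1/\Delta)$ such steps. Each remaining step gives $a_j^\kappa\ge a_{j+1}^\kappa+c\Delta$. The interval $I$ contains at least $h_0/\Delta-2$ steps. Thus $a_j^\kappa\ge ch_0/2$ at its left end for all large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex} and Theorem \ref{thm:var}(i)]
By Propositions \ref{prop:sub} and \ref{prop:var}, $\rho$ is regular and satisfies (P1). Proposition \ref{prop:limit}(c) gives $\pi_t=\delta_{\hat u_t}$ almost everywhere. Hence $u^n\to\hat u$ weakly in $L^2$ and $\int|u^n|^2\to\int|\hat u|^2$, so the convergence is strong. If $t_*<T$, we set $\hat u=0$ on $[t_*,T]$. Propositions \ref{prop:limit}(b) and \ref{prop:idle} show that $\hat u$ is an equilibrium. The same argument applies to any subsequence that converges in $L^1$.

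Suppose that $\Z$ is a single point. For $t<t_*$, the strictly concave function $H_{t,\zeta}$ has a unique maximizer, which is continuous in $t$. By Proposition \ref{prop:limit}(a), it equals $\hat u_t$ almost everywhere. For this version, \eqref{eq:spike} holds at every $t<t_*$. Proposition \ref{prop:idle} covers the other dates.
\end{proof}

\subsection{Non-existence for Value at Risk}

The proof of Theorem \ref{thm:var}(ii) needs second derivatives of VaR. Let $r=0$, $\sigma=I$ and $\rho=\RVaR_p$. Then $x_a=v$, and $\rho(\theta)$ depends only on the $v$-marginal of $\theta$. In this subsection we therefore regard $\theta$ as a non-zero measure on a compact set of positions that does not contain $0$.

\begin{lemma}\label{lem:second}
Let $L$ be symmetric and satisfy \eqref{eq:HW}.
\begin{enumerate}[(a)]
\item The function $k(\theta,x)$ is of class $C^1$ in $\theta$. Denote its derivative by $k_2(\theta,x,x')$. The derivatives $\nabla_xk$, $\nabla_xk_2$ and $\nabla_{x'}\nabla_xk_2$ exist and are jointly continuous.
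\item If $d=1$ or $\E|L_1|^2<\infty$, then $B$ is $C^2$ in $x\ne0$. Its second derivative in the direction $w$ is jointly continuous and equals
\[
\partial_w^2B(\theta,x,y)=w^\intercal\Sigma w\,g'_\theta(y)+\int(w\cdot z)^2g'_\theta(y+x\cdot z)\,\nu(\dd z).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:var}(ii)]
\underline{Step 1: a state with non-convex marginal risk.}
For $0\le\chi\in C_c^\infty(0,\infty)$, put
\[
N_\chi(x)=\int\chi(y)N(x/y)\,\dd y=\int\!\!\int_0^{x\cdot z}\chi(y)\,\dd y\,\nu(\dd z).
\]
This function is continuous, has its minimum at $0$, and is $C^2$ away from $0$. If its Hessian is positive semidefinite away from $0$, it is therefore convex on every line. Moreover, $N_\chi\to N$ pointwise when $\chi$ approximates $\delta_1$ from the right. Since $N$ is not convex, there are $\chi$, $x_0\ne0$ and $w$ with
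\begin{equation}\label{eq:neg}
\int(w\cdot z)^2\chi'(x_0\cdot z)\,\nu(\dd z)<0 .
\end{equation}

Let $\theta_\circ=\tau\delta_{x_0}$, whose centered gain is $x_0\cdot L_\tau$. Integration by parts gives
\[
\int\chi(-y)\,\partial_w^2B(\theta_\circ,x_0,y)\,\dd y=w^\intercal\Sigma w\,\E\chi'(-x_0\cdot L_\tau)+\int(w\cdot z)^2\,\E\chi'(x_0\cdot z-x_0\cdot L_\tau)\,\nu(\dd z).
\]
As $\tau\downarrow0$, this converges to the integral in \eqref{eq:neg} by dominated convergence. For $d=1$ the domination comes from Markov's inequality, which bounds the last expectation by $C/(1+|z|)$ for $\tau\le1$.

Thus for each small $\tau$ there is $y\in-\operatorname{supp}\chi$ with $\partial_w^2B(\theta_\circ,x_0,y)<0$. Set $p=G_{\theta_\circ}(y)\in(0,\frac12)$, and note that $p\to0$ as $\tau\downarrow0$. We fix $\tau$ and $p$. Then $\partial_w^2k(\theta_\circ,x_0)<0$.

Positive homogeneity gives $\rho(\tau\delta_{lx_0})=l\rho(\theta_\circ)$ for $l>0$. Differentiating in $l$ by means of \eqref{eq:C1}, we obtain
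\begin{equation}\label{eq:euler}
\tau\,x_0\cdot\nabla_xk(\tau\delta_{lx_0},lx_0)=\rho(\theta_\circ)>0 .
\end{equation}
In particular $\nabla_xk(\theta_\circ,x_0)\ne0$. After a small perturbation of $w$ and possibly a change of sign, we also have $\partial_wk(\theta_\circ,x_0)>0$. Put $x_+=x_0$, $x_-=x_0-\eta w$ and $\V=[x_-,x_+]$. For small $\eta>0$,
\[
0\notin\V,\qquad k(\theta_\circ,x_+)>k(\theta_\circ,x_-),\qquad \partial_w^2k(\theta_\circ,\cdot)<0\ \text{ on }\V .
\]

\noindent\underline{Step 2: each endpoint makes the other more attractive.}
Let
\[
P(\theta)=F'(\rho(\theta))\,\big(k(\theta,x_+)-k(\theta,x_-)\big)
\]
be the additional marginal penalty of $x_+$ over $x_-$. Then $P(\theta_\circ)>0$. We claim that
\begin{equation}\label{eq:slide}
\partial P(\theta_\circ,x_+)>\partial P(\theta_\circ,x_-)
\end{equation}
for a suitable penalty. The difference of the two sides is
\[
F''(\rho(\theta_\circ))\big(k(\theta_\circ,x_+)-k(\theta_\circ,x_-)\big)^2+F'(\rho(\theta_\circ))\,\Lambda,\qquad \Lambda=\int k_2(\theta_\circ,\cdot,\cdot)\,\dd(\delta_{x_+}-\delta_{x_-})^{\otimes2}.
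\]
The number $\Lambda$ does not depend on $F$. For $F(y)=\max\{0,y\}^\beta$ we have $F''(y)/F'(y)=(\beta-1)/y$, so \eqref{eq:slide} holds for large $\beta$.

If $d=1$, we differentiate \eqref{eq:euler} once more at $l=1$ and find
\[
\tau\,\partial_{x'}\partial_xk_2(\theta_\circ,x_0,x_0)=-\partial_x^2k(\theta_\circ,x_0)>0 .
\]
Hence $\Lambda>0$ for small $\eta$, and \eqref{eq:slide} holds for every penalty allowed in the theorem.

\smallskip
\noindent\underline{Step 3: choice of the data.}
Choose the constant drift $b$ with $b\cdot(x_+-x_-)=1$. By \eqref{eq:slide} and continuity, there are $\omega_1\in\R$, $c_1,C_1>0$ and $\varepsilon\in(0,\tau/5)$ with the following property. Every measure $\theta$ on $\V$ within $5\varepsilon$ of $\theta_\circ$ in the total variation norm satisfies
\begin{equation}\label{eq:ball}
\partial P(\theta,x_-)\le\omega_1-c_1,\qquad \partial P(\theta,x_+)\ge\omega_1+c_1,
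\end{equation}
as well as $|\partial P(\theta,\cdot)|\le C_1$ and $\partial_w^2k(\theta,\cdot)<0$ on $\V$. We may assume $|\omega_1|\varepsilon<P(\theta_\circ)$. Set $T=\tau+\varepsilon$, and fix $s_0\in(0,\varepsilon)$ with $4C_1s_0<c_1\varepsilon$.

We use the time to maturity $s$ and define $\lambda$ through $\omega(s)=1/\lambda_{T-s}$. Up to the positive factor $\lambda_{T-s}$, the derivative $\partial\Phi_{T-s}(\theta,v)$ is
\begin{equation}\label{eq:ham}
\omega(s)\,b\cdot v-F'(\rho(\theta))\,k(\theta,v).
\end{equation}
The measures on $\V$ with mass in $[s_0,T]$ form a compact set, on which $F'(\rho)\partial_wk$ is bounded. On $[0,\tau-s_0]$, let $\omega$ be a constant so large that $x_+$ is the only maximizer of \eqref{eq:ham} for all these measures. On $[\tau,T]$, let $\omega(s)=P(\theta_\circ)+\omega_1(s-\tau)$. Join the two pieces by a smooth positive function.

\smallskip
\noindent\underline{Step 4: the contradiction.}
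Suppose that $\hat u$ is a deterministic equilibrium. Write $u(s)=\hat u_{T-s}$ and $\theta(s)=\int_0^s\delta_{u(l)}\dd l$. The criterion is of class $C^1$. At a Lebesgue point of $u$, the expansion in \eqref{eq:spike} is therefore an identity for the numerator of \eqref{eq:NE}. So for almost every $s$, the position $u(s)$ maximizes \eqref{eq:ham} with $\theta=\theta(s)$.

It follows that $u=x_+$ almost everywhere on $[s_0,\tau-s_0]$. Thus $\theta(\tau)$ is within $4s_0$ of $\theta_\circ$, and $\theta(s)$ is within $5\varepsilon$ of $\theta_\circ$ for $s\in[\tau,T]$. On this interval put
\[
e(s)=P(\theta(s))-\omega(s).
\]
Then $|e(\tau)|\le4C_1s_0$, the function $e$ is Lipschitz, and $e'(s)=\partial P(\theta(s),u(s))-\omega_1$ almost everywhere.

For $s\in[\tau,T]$, the function \eqref{eq:ham} is strictly convex on $\V$. Its value at $x_+$ minus its value at $x_-$ is $-e(s)$. Hence, almost everywhere, $u(s)$ is an endpoint of $\V$, with $u(s)=x_-$ if $e(s)>0$ and $u(s)=x_+$ if $e(s)<0$. By \eqref{eq:ball}, $|e'|\ge c_1$ almost everywhere. Since $e'=0$ almost everywhere on $\{e=0\}$, that set is null. Outside it, \eqref{eq:ball} gives $|e|'\le-c_1$ almost everywhere. Therefore
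\[
0\le|e(T)|\le4C_1s_0-c_1\varepsilon<0,
\]
which is impossible.

Finally, $0\notin\V$ implies $t_*=T$. By Proposition \ref{prop:limit}(b), an $L^1$-limit of discrete-time equilibria would be an equilibrium. So there is no such limit.
\end{proof}

\begin{remark}
For $d=1$ the counterexample carries over to the ordinary mean-VaR criterion. Take $F(y)=y$. Multiplying $b$ and $\lambda$ by one small constant only rescales the criterion, so we may assume $\lambda<1$. With $\lambda'=\lambda/(1-\lambda)$, we have $\E-\lambda'\VaR_p=(1+\lambda')(\E-\lambda\RVaR_p)$.
\end{remark}

\section{The equilibrium in special cases}\label{sec:ex}

\subsection{Average Value at Risk}

Assumption \ref{ass:market} and condition \eqref{eq:scaling} with $\alpha>0$ hold in the following markets:
\begin{itemize}
\item every jump-diffusion with positive definite $\Sigma$ and integrable jumps ($\alpha=2$);
\item every $\alpha$-stable market with $1<\alpha<2$ that is not supported by a hyperplane, whatever its skewness;
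\item the one-dimensional NIG model ($\alpha=1$) and CGMY model with index $Y\in(0,2)$ ($\alpha=Y$).
\end{itemize}
The one-dimensional variance gamma model satisfies Assumption \ref{ass:market} and has finite variation.

Let $\T(y)=y$. In all these markets, Theorem \ref{thm:convex} applies to $\mathrm{AVaR}_p$ with a linear penalty, and to its shift-invariant version $D_p/p$ with a linear or power penalty. With $\theta_t=\theta^{\hat u}_{t,T}$, the limit solves
\[
\hat u_t=\argmax_{v\in\V}\Big\{v\cdot b_t-\lambda_tF'(\rho(\theta_t))\Big(\tfrac1pK\big(\theta_t,x_{(t,v)},q_{\theta_t}(p)\big)-\iota\,v\cdot b_t\Big)\Big\},\qquad t<t_* .
\]

The proof of Proposition \ref{prop:idle} also shows when the investor trades. Let $0\in\V$, and let $v\cdot b_T>0$ for some $v\in\V$. For a power penalty, $t_*=T$. The same holds for a linear penalty if $L$ has finite variation and $\lambda$ is small. For a linear penalty and infinite variation, all discrete-time equilibria on fine grids vanish. Indeed, \eqref{eq:fatou} remains valid along convergent sequences of dates and unit positions. So \eqref{eq:tangent} and homogeneity show that a self whose successors do not trade loses by any trade.

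\subsection{Value at Risk with one risky asset}

Let $d=1$ and let $L$ be symmetric. Then $N(x)=\nu(1/|x|,\infty)$. Hence $N$ is convex if and only if $\nu$ has a density $j$ such that
\[
z^2j(z)\ \text{ is non-increasing on }(0,\infty).
\]
This holds for Brownian motion and for stable returns with $\alpha>1$. It holds for symmetric NIG returns, where $z^2j(z)$ is a multiple of $zK_1(Mz)$ with the Bessel function $K_1$. For symmetric CGMY returns, $z^2j(z)$ is a multiple of $z^{1-Y}e^{-Mz}$, so it holds exactly when $Y\ge1$.

A non-zero density with this property is at least $c/z^2$ near the origin. The criterion therefore fails whenever there are jumps and they have finite variation. Theorem \ref{thm:var}(ii) thus applies to the symmetric Merton and Kou models, however rare their jumps, and to symmetric CGMY returns with $0<Y<1$.

\section{Conclusion}

Under our assumptions, backward induction for an $L^1$-sublinear risk measure leads to a continuous-time equilibrium without any stability of returns. For Value at Risk in the symmetric markets of Theorem \ref{thm:var}, solvability for all data depends on the convexity of the loss intensity $N$. We have not proved uniqueness of the limit. The non-existence result concerns deterministic strategies, the class that backward induction produces, and does not exclude random equilibria. Value at Risk in skewed markets remains open.

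\appendix
\section{Lemmas and Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The Gaussian variance and the L\'evy measure of $Y_\theta$ are the $\theta$-integrals of those of $x_a\cdot L_1$. If $L$ has infinite variation, the L\'evy process associated with $Y_\theta$ has infinite variation too. Otherwise, by Assumption \ref{ass:market} and (F1), the L\'evy measure of each $x\cdot L_1$ with $x\ne0$ is infinite and charges both half-axes. The same is then true for $Y_\theta$. In both cases, (F1) shows that $G_\theta$ is continuous and strictly increasing.

If $\theta_n\to\theta$, the characteristic functions converge. Hence $G_{\theta_n}\to G_\theta$ uniformly, which gives both continuity statements.

(b) The drift and the compensated jumps of $L$ with $|z|>1$ contribute at most $C\norm\theta_1\le C\norm\theta_2$ to $\E|Y_\theta|$. The remainder is centered, with variance at most $C\norm\theta_2^2$.

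(c) Let $Z$ and $Z'$ be independent L\'evy processes with $Z_1\sim Y_\theta$ and $Z'_1\sim Y_{\theta'}$. Their generators are $\int\A_a\,\theta(\dd a)$ and $\int\A_a\,\theta'(\dd a)$, and $Z_l+Z'_{l'}\sim Y_{l\theta+l'\theta'}$. The function $\A_af(y)$ is bounded and jointly continuous, so $\E\A_af(Y_\theta)$ is jointly continuous in $(\theta,a)$. By Dynkin's formula, $\E f(Z_l+Z'_{l'})$ has continuous partial derivatives, given by the two generators. Restricting to $l+l'=1$ yields \eqref{eq:C1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
\underline{Step 1: representation.}
We use Kusuoka's representation \cite{Ku}, see also \cite[Section 4.5]{FoS}, and recall how it arises here. The functional $\rho+\iota\E$ is sublinear, shift-invariant and Lipschitz on $L^1$. It is therefore the supremum of $-\E[ZY]$ over a bounded set of centered $Z\in L^\infty$. By law invariance and the Hardy--Littlewood inequality, we may replace $-\E[ZY]$ by
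\[
-\int_0^1q_Y(p)z(p)\,\dd p=\int_{(0,1)}D_p(Y)\,(-\dd z(p)),
\]
where $z$ is the non-increasing rearrangement of $Z$. The measures $-\dd z$ have bounded mass. Let $\Z$ be their weak closure on $[0,1]$. Since $D_p(Y)$ is continuous in $p$, we have $\rho=\max_\zeta\rho_\zeta$. For spectral $\rho$ we use its defining measure instead.

The function $p\mapsto D_p(Y)$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\E|Y-\E Y|$. Hence $D_p(Y)\ge\frac12\min\{p,1-p\}\E|Y-\E Y|$. Some $\zeta\in\Z$ charges $(0,1)$ because $\rho\ne-\iota\E$. Thus
\begin{equation}\label{eq:coercive}
\rho(Y)+\iota\E Y\ge c\,\E|Y-\E Y| .
\end{equation}
In particular, for $\theta\in\Theta_+$ every $\zeta\in\Z(\theta)$ charges $(0,1)$.

\smallskip
\noindent\underline{Step 2: bounds for $K$.}
Let $\alpha\in[0,2]$ satisfy \eqref{eq:scaling}. If $R\ge1$ and $|x|=lR$ with $l>0$, then
\[
\Gamma(x)\ge c\min\{l^2,l^\alpha\}\,\bar\Gamma(R).
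\]
For $l\ge1$ this follows from Assumption \ref{ass:market} and \eqref{eq:scaling}. For $l<1$, use $\Gamma(x)\ge l^2\Gamma(x/l)$. For $e>0$ put
\[
I(\theta,e)=\int\min\big\{(|x_a|/e)^2,(|x_a|/e)^\alpha\big\}\,\theta(\dd a).
\]
This function is continuous and positive on $\Theta_+$. By (F2) with $R=1/|z|$, for $0<|z|\le1$,
\[
\sup_y\PP\big(y\le Y_\theta\le y+e|z|\big)\le C\,I(\theta,e)^{-1/2}\,\bar\Gamma(1/|z|)^{-1/2}.
\]
Let $|x|\le e$. The inner integral in \eqref{eq:K} is non-negative, and it is bounded by
\begin{equation}\label{eq:dom}
Ce\,I(\theta,e)^{-1/2}\,|z|\,\bar\Gamma(1/|z|)^{-1/2}\ \text{ if }|z|\le1,\qquad e|z|\ \text{ if }|z|>1 .
\end{equation}
To integrate this bound, put $M(l)=\int_{|z|\le l}|z|^2\nu(\dd z)$. Averaging over the coordinate directions gives $\bar\Gamma(1/l)\ge M(l)/(d\,l^2)$. Therefore
\[
\int_{|z|\le1}|z|\,\bar\Gamma(1/|z|)^{-1/2}\,\nu(\dd z)\le\sqrt d\int_{(0,1]}\frac{\dd M}{\sqrt M}\le2\sqrt{d\,M(1)}<\infty .
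\]
By Lemma \ref{lem:basic}(a) and dominated convergence, the jump term of $K$ is jointly continuous on $\Theta_+\times\R^d\times[-\infty,\infty]$.

If $\Sigma\ne0$, then $Y_\theta$ has a Gaussian component with variance at least $c\norm\theta_2^2\ge c\,e^2I(\theta,e)$. So $0<g_\theta\le Ce^{-1}I(\theta,e)^{-1/2}$. By Fourier inversion, $\theta\mapsto g_\theta$ is continuous into $C_0(\R)$. Altogether, $K$ is jointly continuous and
\begin{equation}\label{eq:Kbound}
0\le K(\theta,x,y)\le C|x|\big(1+I(\theta,|x|)^{-1/2}\big)\qquad\text{for }x\neq0 .
\end{equation}

\noindent\underline{Step 3: differentiation.}
Apply Lemma \ref{lem:basic}(c) to $f=\int\chi(y)(y-\cdot)^+\dd y$ with $\chi\in C_c^\infty(\R)$. By Fubini's theorem,
\[
\E\A_af(Y_\theta)=\int\chi(y)\big(K(\theta,x_a,y)-m_aG_\theta(y)\big)\,\dd y .
\]
All terms are continuous in $y$, so we may remove $\chi$ from \eqref{eq:C1}. Hence, for fixed $y$, the expression minimized in \eqref{eq:D} is of class $C^1$ on $\Theta_+$. Its derivative is $K(\theta,x_a,y)+m_a(p-G_\theta(y))$.

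For $0<p<1$, the minimizer $q_\theta(p)$ is continuous in $\theta$. Along a segment in $\Theta_+$, an increment of the minimum lies between the increments obtained by freezing the minimizer at either end. It follows that $\partial D_p(\theta,a)=K(\theta,x_a,q_\theta(p))$. For $p\in\{0,1\}$ both sides vanish. This derivative is jointly continuous on $[0,1]\times\Theta_+\times\mathbb A$. By \eqref{eq:C1}, $D_p(\theta)$ is then jointly continuous too. Integrating against $\zeta$ proves regularity and the formula for $\partial\rho_\zeta$.

\smallskip
\noindent\underline{Step 4: (P1) and (P2).}
The two inequalities in (P1) follow from \eqref{eq:coercive} and $K\ge0$. For finite $y$, the inner integral in \eqref{eq:K} is strictly convex in $x\cdot z$, because $G_\theta$ is strictly increasing. Also $g_\theta>0$ if $\Sigma\ne0$, and $\Gamma>0$ away from $0$. So $K$ is strictly convex in $x$. Since every $\zeta\in\Z(\theta)$ charges $(0,1)$, (P1) follows.

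Let $\alpha>0$, and let $\theta$ have mass at most $T$. For $\eta\in(0,1]$ and $l\ge0$ we have $\min\{l^2,l^\alpha\}\ge\eta^{2-\alpha}(l^\alpha-\eta^\alpha)$. Hence
\[
I(\theta,e)\ge\eta^{2-\alpha}\big(\norm\theta_\alpha^\alpha/e^\alpha-T\eta^\alpha\big).
\]
The choice $\eta=\min\{1,(T+1)^{-1/\alpha}\norm\theta_\alpha/e\}$ gives $I(\theta,e)\ge\eta^2$. Inserting this in \eqref{eq:Kbound} proves (P2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
(a) For $\theta\in\Theta_+$ there is $e>0$ with $\theta(|x_a|>e)>e$, and this persists in a neighborhood of $\theta$. By \eqref{eq:HW}, $\varphi_\theta(\xi)=\exp(-\int\psi(\xi x_a)\theta(\dd a))$ decays faster than every power of $\xi$, locally uniformly in $\theta$. We may therefore differentiate
\begin{equation}\label{eq:fourier}
G_\theta(y)=\frac12+\frac1\pi\int_0^\infty\varphi_\theta(\xi)\frac{\sin\xi y}{\xi}\,\dd\xi
\end{equation}
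any number of times in $y$ and $\theta$, with jointly continuous derivatives. Each derivative in $\theta$ inserts a factor $-\psi(\xi x_a)$. The first one is $B(\theta,x_a,y)$.

By Lemma \ref{lem:basic}(a), $g_{\theta/2}$ is positive on a dense open set. So $g_\theta=g_{\theta/2}*g_{\theta/2}$ is positive everywhere. The implicit function theorem, applied to $G_\theta(q_\theta)=p$ along segments, gives $\partial q_\theta=-k$.

(b) \underline{Step 1: shape of the law.}
By symmetry, the L\'evy measure of $x\cdot L_1$ has the tail $N(x/y)$ at $y>0$. So $\Gamma(x)=x^\intercal\Sigma x+4\int_0^1yN(x/y)\,\dd y$. Since $N$ is convex with $N(0)=0$,
\begin{equation}\label{eq:two}
l\,\Gamma(x)\le\Gamma(lx)\le l^2\,\Gamma(x)\qquad\text{for }l\ge1 .
\end{equation}
The tail $N(x/y)$ is a convex non-decreasing function of $1/y$, and hence convex in $y$. So this L\'evy measure has a non-increasing density on $(0,\infty)$. Such a density is a mixture of indicators of intervals $(0,R)$, and $\int_0^R(1-\cos y)\dd y\ge c\int_0^R(y^2\wedge1)\dd y$. It follows that $c\,\Gamma\le\psi\le2\Gamma$.

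In particular $\psi(x)\ge c|x|$ for $|x|\ge1$. Thus \eqref{eq:HW} holds and $g_\theta$ is real analytic. By (F3) it is unimodal, and so it is strictly decreasing in $|y|$.

\smallskip
\noindent\underline{Step 2: (P1).}
Write $q=q_\theta<0$. We can rewrite \eqref{eq:B} as
\[
B(\theta,x,q)=\tfrac12x^\intercal\Sigma x\,g'_\theta(q)+\int_0^\infty N(x/y)\,\big(g_\theta(q+y)-g_\theta(q-y)\big)\,\dd y .
\]
Here $g_\theta'(q)\ge0$, and the bracket is positive by Step 1. So $B(\theta,\cdot,q)$ is non-negative and convex. It remains to prove strict convexity.

If $\Sigma\ne0$, then $g_\theta$ is the convolution of a Gaussian density with a symmetric unimodal law, which is a mixture of symmetric uniform laws. Hence $g'_\theta(q)>0$, and the first term is strictly convex.

If $\Sigma=0$, suppose that $B(\theta,\cdot,q)$ is affine on a segment $[x,x']$. Then $N(\cdot/y)$ is affine on it for almost every $y$. With $f(y)=\sqrt{1+y^2}-1$, so is the finite function
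\[
x''\mapsto\int f(x''\cdot z)\,\nu(\dd z)=2\int_0^\infty f'(y)N(x''/y)\,\dd y .
\]
Since $f$ is strictly convex, $(x-x')\cdot z=0$ for $\nu$-almost every $z$. Thus $\Gamma(x-x')=0$ and $x=x'$.

\smallskip
\noindent\underline{Step 3: (P2).}
Define $\ell>0$ by $\int\Gamma(x_a/\ell)\,\theta(\dd a)=1$. By \eqref{eq:two}, the characteristic exponent of $(Y_\theta-\E Y_\theta)/\ell$ lies between $c\min\{|\xi|,\xi^2\}$ and $2\max\{|\xi|,\xi^2\}$. The lower bound gives $|g'_\theta|\le C\ell^{-2}$. By \eqref{eq:B}, $|B(\theta,x,y)|\le C\,\Gamma(x/\ell)$.

The upper bound shows that these normalized laws are tight. So there is $R$, independent of $\theta$, with $G_\theta(-R\ell)\le p/2$. Unimodality then gives $p/2\le R\ell\,g_\theta(q)$. Together with \eqref{eq:two}, this yields
\[
k(\theta,x)\le C\ell\,\Gamma(x/\ell)\le C\big(|x|+|x|^2/\ell\big).
\]
Finally, $\Gamma(x)\ge c(|x|-1)$ for all $x$. If $\theta$ has mass at most $T$, then $1\ge c(\norm\theta_1/\ell-T)$, so $\ell\ge c\norm\theta_1$. This proves (P2) with $\alpha=1$.
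\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
(a) Let $B_2(\theta,x,x',y)$ be the second derivative of \eqref{eq:fourier} in $\theta$. It contains the factor $\psi(\xi x)\psi(\xi x')$. Suppress $\theta$ and evaluate at $y=q_\theta$. The chain rule and $\partial q_\theta=-k$ give
\[
g\,k_2(x,x')=B_2(x,x')-\partial_yB(x)\,k(x')-\partial_yB(x')\,k(x)+g'\,k(x)k(x').
\]
Since $L_1$ is integrable, $\psi$ is $C^1$ with $|\nabla\psi(x)|\le C(1+|x|)$. The rapid decay of $\varphi_\theta$ therefore allows one differentiation in each of $x$ and $x'$ under the Fourier integrals, with jointly continuous results.

(b) Differentiate \eqref{eq:B} twice under the integral, and use the symmetry of $\nu$. If $\E|L_1|^2<\infty$, this is justified because $g_\theta'$ is bounded, locally uniformly in $\theta$.

Let $d=1$. The derivative of $\xi\varphi_\theta(\xi)$ is integrable, so $|g'_\theta(y)|\le C/(1+|y|)$, locally uniformly in $\theta$. For bounded $y$ and for $x$ bounded away from $0$, this gives $z^2|g'_\theta(y+xz)|\le C(z^2\wedge|z|)$, which is $\nu$-integrable. In both cases dominated convergence also gives joint continuity.
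\end{proof}

\end{document}
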